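# Collective Inference with Submodular Block-Symmetric Clique Potentials in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential on binary variables is *block-symmetric* if its clique splits into blocks and its value depends only on the number of ones in each block. We prove that, for any fixed number of blocks, a sum of submodular block-symmetric potentials can be minimized exactly and deterministically with $N^{1+o(1)}\log U$ arithmetic operations and potential evaluations. Here $N$ is the total size of the cliques, which may overlap arbitrarily, and the potentials take integer values of magnitude at most $U$.

It follows that, with a fixed number of labels, every expansion or fusion move with submodular terms can be optimized in almost-linear time over an entire collective model with symmetric cliques. A minimum source–sink cut in a directed graph given as a sum of capacitated bicliques can be found in time almost linear in that description. Two-label attractive fully connected CRFs with a Gaussian kernel in fixed dimension can be solved in almost-linear time, with polylogarithmic dependence on the additive error.

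No sparse graph approximates even a single directed biclique well. We therefore pass messages through a sparse network in which the capacity of an arc grows with the flow on a neighboring arc.

**Keywords:** graphical models, collective inference, clique potentials, submodular minimization, minimum cuts

## 1. Introduction

Gupta, Sarawagi and Diwan (2010) study models in which many small Markov random fields are joined by large cliques. Each clique carries a symmetric potential, meaning a function of its label counts. Their objection to graph cuts and pairwise message passing is that these methods spend quadratic time on a clique whose description is only a list of vertices. Their α-pass algorithm shows that, for one clique, sorting can take the place of the edges.

This leaves open whether the saving survives when cliques interact. Cluster message passing has cheap iterations but no guarantee of reaching an optimum. Some restriction is needed, since collective inference is NP-hard with two labels (their Theorem 2). The natural restriction is submodularity, under which the problem is polynomial. We ask whether exact inference is then about as cheap as listing the cliques.

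With more than two labels, this question involves functions of several counts. In an α-expansion move, for example, the new histogram of a clique depends on how many vertices leave each current label. The simplest interaction between two counts is

$$|S\cap A|\cdot|B\setminus S|,$$

the cut function of a complete directed bipartite graph, or *biclique*. Its arcs have individual capacities, so they cannot be replaced by a star through one new node. In fact no sparse graph approximates this function well (Theorem 3). A fast maximum-flow algorithm therefore does not by itself answer the question.

### 1.1 Contributions

We give an almost-linear exact algorithm for all sums of submodular functions of a fixed number of counts (Theorem 2). To our knowledge, earlier worst-case bounds were at least quadratic, even for sums of bicliques. The proof has two main parts.

The first is structural. Every nonnegative reparameterization of such a potential is approximated, within a polylogarithmic factor and over a polynomial range of values, by truncated bicliques of nearly linear total size.

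The second is algorithmic. Up to logarithmic factors, flow through a truncated biclique is described by a few stars with convex constraints of the form

$$(\text{flow on a spoke})^2\le \text{constant}\times(\text{flow through the center}).$$

We show that flow problems with these constraints can be approximated in almost-linear time. Repeated reparameterization then yields an exact optimum.

### 1.2 Outline

Section 2 states the main theorem, and Section 3 reduces it to the two parts above. These are proved in Sections 4 and 5. Section 6 treats multi-label models and dense graphs. Section 7 reviews earlier work and Section 8 concludes.

## 2. Collective Inference with Block-Symmetric Potentials

We minimize costs, which are negated scores. A binary labeling of a variable set $V$ is identified with the set $S\subseteq V$ of variables labeled 1.

**Definition 1 (Block-symmetric potential)** *A $d$-block potential is a function $C(|S\cap A_1|,\dots,|S\cap A_d|)$, where $C$ is defined on the whole box $\prod_a\{0,\dots,|A_a|\}$. Its size is $\sum_a|A_a|$. It is submodular if every increment $C(\mathbf k+\mathbf e_a)-C(\mathbf k)$ is nonincreasing in every coordinate of $\mathbf k$.*

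For disjoint blocks this is ordinary submodularity of the set function. The function $C$ need not be jointly concave. Vertex costs and submodular edge costs are the case of singleton blocks.

Throughout, time counts arithmetic operations, comparisons and evaluations of the functions $C$. Hidden constants and exponents of logarithms may depend on $d$.

**Theorem 2** *Fix $d$. Let $F=\sum_t C_t$ be a sum of submodular potentials, each with at most $d$ blocks, of total size $N$. Suppose their values are integers of magnitude at most $U$, where $U\ge2$. A minimizer of $F$ can be found deterministically in time $N^{1+o(1)}\log U$.*

We may assume that $d\ge2$ and that the blocks of each potential are nonempty and disjoint. To arrange disjointness, give each occurrence of a variable its own copy and charge $2NU+1$ when the copy disagrees with the original. Put $L=\lceil\log_2N\rceil+1$.

The next theorem explains why we go beyond ordinary graphs.

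**Theorem 3** *Let $A,B$ be disjoint sets of size $n$. Consider a directed network on $A\cup B$, a source, a sink and any auxiliary nodes. Let $G(S)$ be the least capacity of a cut whose source side meets $A\cup B$ in $S$. If*

$$|S\cap A|\,|B\setminus S|/\alpha\le G(S)\le|S\cap A|\,|B\setminus S|\quad\text{for all }S,$$

*then the network has at least $n^2/\alpha$ arcs.*

**Proof** Taking $S=A$ gives a flow of value at least $n^2/\alpha$ from $A$ and the source to $B$ and the sink. It decomposes into cycles and at most as many paths as there are arcs. The ends of any one path are separated by every cut for some $S$ with $|S\cap A|\le1$ and $|B\setminus S|\le1$. Since $G(S)\le1$, that path carries at most one unit. ■

## 3. Bundle based Collective Inference Framework

**Definition 4 (Bundle)** *A bundle consists of disjoint node sets $I,J$, positive integer widths $w,w'$ and a coefficient $c>0$. Its size is $|I|+|J|$, and its cut function is*

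$$\beta(S)=c\,\min(|S\cap I|,w)\,\min(|J\setminus S|,w').$$

*A bundle network is a collection of bundles on a node set containing a source $\top$ and a sink $\bot$. A cut is a set $S$ containing $\top$ but not $\bot$, and its value is $\sum_\beta\beta(S)$.*

An ordinary arc is a bundle with singleton sides. Every $\beta$ has nonincreasing increments and so is submodular. Let $\mathcal B(\beta)$ be its base polytope: the vectors $z$ on $I\cup J$ that sum to zero and satisfy $z(S)\le\beta(S)$ for all $S$. A *flow of value $v$* is a choice of vectors $z_\beta\in\mathcal B(\beta)$ with $\sum_\beta z_\beta=v(\mathbf 1_\top-\mathbf 1_\bot)$.

**Theorem 5 (Sketches)** *Let $h\ge0$ be a submodular $d$-block potential on $n\le N$ variables minus a given affine function, and let $\Delta>0$. In time $nL^{O(1)}$ one can build a bundle network on these variables, $\top$, $\bot$ and auxiliary nodes, with widths at most $N$ and coefficients in $[\Delta N^{-O(1)},\Delta]$, that has the following property. If $\hat h(S)$ is the least value of a cut meeting the variables in $S$, then*

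$$\hat h(S)\le h(S),\qquad \min(h(S),\Delta)\le O(L^7)\,\hat h(S)+\frac{n\Delta}{4N}.\tag{1}$$

**Theorem 6 (Flows)** *Suppose a bundle network has total size $NL^{O(1)}$, bundles of size and widths at most $N$, and coefficients within a factor $N^{O(1)}$ of one another. Let $\mu$ be its minimum cut value. A flow of value $\Omega(\mu/L^2)$ can be found deterministically in time $N^{1+o(1)}$.*

**Proof of Theorem 2** We maintain an identity $F=b+\sum_t h_t$, where $b$ is a constant and each $h_t\ge0$ is $C_t$ minus an affine function. These affine functions are the messages. Initially $h_t=C_t+U$, so the gap $\gamma=\min F-b$ is at most $2NU$.

Suppose $\gamma\le\Delta$. In one *round*, we sketch every $h_t$ with its own auxiliary nodes and apply Theorem 6 to the union of the sketches. Let the resulting flow have value $v$, and let $z_t$ be the sum of its vectors over the sketch of $h_t$. This vector vanishes on auxiliary nodes. Hence the affine function $m_t(S)=z_t(\top)+z_t(S)$ satisfies

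$$m_t\le\hat h_t\le h_t,\qquad \sum_t m_t\equiv v.$$

Replace $h_t$ by $h_t-m_t$ and $b$ by $b+v$. The invariant is preserved and the gap falls by $v$.

Every $S$ satisfies $\gamma\le\sum_t\min(h_t(S),\Delta)$. Summing (1) at a minimum cut therefore gives $\gamma\le O(L^7)\mu+\Delta/4$. While $\gamma\ge\Delta/2$, each round has $v=\Omega(\Delta/L^9)$. After $O(L^9)$ rounds we may halve $\Delta$.

After $O(\log(NU))$ halvings, $\gamma$ is smaller than every coefficient that Theorem 5 can produce at scale 1. Build the sketches once more, at scale 1. Their minimum cut value is at most $\gamma$, so it is zero.

Find a zero cut by a graph search from $\top$ that adds all of $J$ when it first reaches a node of $I$. For the corresponding $S$, (1) gives $\sum_t\min(h_t(S),1)\le1/4$. Thus $F(S)\le b+1/4\le\min F+1/4$, and $S$ is optimal by integrality. ■

## 4. Sketching Block-Symmetric Clique Potentials

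This section proves Theorem 5. We use the *levels* $\Delta,\Delta/2,\dots,\delta$, where $\delta=\Theta(\Delta/(NL))$ with a sufficiently small constant. There are $O(L)$ levels. For $v\ge0$, let $R(v)$ be the largest level not exceeding $v$, or zero if there is none. Then

$$R(v)\le v,\qquad \min(v,\Delta)\le2R(v)+\delta.$$

### 4.1 Reduction to One and Two Blocks

Absorb the constant into $C$ and write $h(S)=C(\mathbf k)-x(S)$, where $k_a=|S\cap A_a|$. Let $n_a=|A_a|$. As in α-pass, sort each block by decreasing $x$, and let $X_a(k)$ be the sum of its first $k$ values. Define

$$H(\mathbf k)=C(\mathbf k)-\sum_aX_a(k_a),\qquad D_a(P)=X_a(|P|)-x(P)\quad(P\subseteq A_a).$$

The function $H$ is the restriction of $h$ to unions of prefixes, so it is nonnegative and submodular on the box. The quantity $D_a(P)\ge0$ is the cost of departing from the sorted order. We have

$$h(S)=H(\mathbf k)+\sum_aD_a(S\cap A_a).$$

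For $a\ne b$ put

$$r_a(k)=\min\{H(\mathbf z):z_a=k\},\qquad h_a(P)=r_a(|P|)+D_a(P),$$

$$M_{ab}(k,k')=\min\{H(\mathbf z):z_a\ge k,\ z_b\le n_b-k'\}.$$

**Claim 4.1** *We have $h_a(S\cap A_a)\le h(S)$ and*

$$h(S)\le\sum_ah_a(S\cap A_a)+\sum_{a\ne b}M_{ab}(k_a,n_b-k_b).$$

**Proof** The first inequality is immediate. Let $\mathbf z^{aa}$ attain $r_a(k_a)$, and let $\mathbf z^{ab}$ attain $M_{ab}(k_a,n_b-k_b)$. Then $\mathbf k=\bigvee_a\bigwedge_b\mathbf z^{ab}$. A nonnegative submodular function is subadditive under both meets and joins, so $H(\mathbf k)\le\sum_{a,b}H(\mathbf z^{ab})$. Add $\sum_aD_a$ to both sides. ■

**Claim 4.2** *In time $nL^{O(1)}$ one can tabulate all $r_a$, and build tables that decide in constant time whether $M_{ab}(k,k')\ge\tau$, for $\tau$ a level or twice a level.*

**Proof** See Appendix A. ■

### 4.2 One Block

**Claim 4.3** *There is an ordinary network with $O(nL)$ arcs and capacities in $[\delta,\Delta]$ whose minimum cut function $G_a$ satisfies*

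$$G_a\le h_a,\qquad \min(h_a,\Delta)\le2G_a+(n+1)\delta.$$

**Proof** The function $g=r_a+X_a$ is a minimum of concave functions and hence is concave. Its slopes $\theta_j=g(j)-g(j-1)$ are nonincreasing, and $g(k)=\min_j[g(j)+\theta_j(k-j)]$. Therefore

$$h_a(P)=\min_{1\le j\le n_a}\Big[\sigma_j+\sum_{i\in P}(\theta_j-x_i)^++\sum_{i\in A_a\setminus P}(x_i-\theta_j)^+\Big],\tag{2}$$

where $\sigma_j=g(j)-j\theta_j-\sum_i(x_i-\theta_j)^+$. Taking $P=\{i:x_i>\theta_j\}$ shows that $\sigma_j\ge0$.

Let $p_i(j)=R((\theta_j-x_i)^+)$ and $q_i(j)=R((x_i-\theta_j)^+)$, with $p_i(n_a+1)=q_i(0)=0$. Make a chain $\top=o_0,o_1,\dots,o_{n_a}=\bot$ and add the following arcs:

- $o_{j-1}\to o_j$, of capacity $R(\sigma_j)$;
- $o_j\to o_{j-1}$ for $1<j<n_a$, of capacity $\Delta$;
- $i\to o_j$, of capacity $p_i(j)-p_i(j+1)$;
- $o_{j-1}\to i$, of capacity $q_i(j)-q_i(j-1)$.

Discard arcs of capacity zero. Each $i$ retains $O(L)$ arcs, which are found by binary search.

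A cut whose source side meets the chain in $o_0,\dots,o_{j-1}$ costs the $j$-th bracket of (2), with $R$ applied to each summand. Every other cut costs at least $\Delta$. Both bounds follow. ■

### 4.3 Two Blocks

Fix $a\ne b$ and write $M=M_{ab}$. Number the positions of $A_a$ in sorted order, with values $x_1\ge x_2\ge\cdots$. Number the positions of $A_b$ in reverse order and negate their values, obtaining $x'_1\ge x'_2\ge\cdots$. For a labeling $S$ put

$$P=S\cap A_a,\qquad P'=A_b\setminus S,\qquad k=|P|,\qquad k'=|P'|.$$

Let $D=\sum_{i\le k}x_i-x(P)$ and $D'=\sum_{i\le k'}x'_i-x'(P')$. These equal $D_a(S\cap A_a)$ and $D_b(S\cap A_b)$. Thus

$$M(k,k')+D+D'\le h(S).\tag{3}$$

The two blocks now play symmetric roles.

**Claim 4.4** *$M$ is nonnegative, nondecreasing and supermodular. For any fixed $u$, the slopes $\sigma_i=M(i,u)-M(i-1,u)$ satisfy*

$$\sigma_i-\sigma_j\le x_j-x_i\qquad(j<i).\tag{4}$$

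*The same holds in the second argument with $x'$.*

**Proof** Nonnegativity and monotonicity follow from the definition. For $i<j$ and $u<v$, take minimizers for $(i,u)$ and $(j,v)$. Their join is feasible for $(j,u)$ and their meet for $(i,v)$. This gives supermodularity.

For (4), it suffices to show $\sigma_{i+1}-\sigma_i\le x_i-x_{i+1}$. Let $\mathbf z$ attain $M(i,u)$. If $z_a>i$, then $\sigma_{i+1}=0$ and we are done. Otherwise use $M(i\pm1,u)\le H(\mathbf z\pm\mathbf e_a)$ and the concavity of $C$ in coordinate $a$. The second argument is handled in the same way. ■

So the slope of $M$ can rise only where $x$ falls. We place bundles at such positions.

Put $K=16L+1$. For a level $\tau$ and a power of two $w\le n$, call a position $s$ *$(\tau,w)$-steep* if $s\equiv1\pmod w$ and

$$s\le Kw\qquad\text{or}\qquad x_{s-Kw}-x_s\ge\tau/w.$$

Steep positions of the second block are defined using $x'$.

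**Claim 4.5** *If $k\ge1$ and $\Lambda=M(k,u)\ge16L\tau$, then for some $w$ there is a $(\tau,w)$-steep position $s$ with $s+w-1\le k$ and $M(s,u)\ge\Lambda/2$. The same holds in the second argument.*

**Proof** If $M(1,u)\ge\Lambda/2$, take $s=w=1$. Otherwise, the slopes at positions $i\le k$ with $M(i,u)\ge\Lambda/2$ sum to more than $\Lambda/2$. Since $\sum_{j\le k}1/j\le L$, one such position satisfies

$$\sigma_i\ge\frac{\Lambda}{2L(k-i+1)}.$$

Choose the power of two $w$ with $2w-1\le k-i+1<4w-1$. Choose $s\equiv1\pmod w$ in $[i,i+w-1]$. Then $s+w-1\le k$, $M(s,u)\ge\Lambda/2$ and $\sigma_i\ge\Lambda/(8Lw)$.

If $s\le Kw$, it is steep. Otherwise the $16Lw$ positions $s-Kw,\dots,s-w-1$ all precede $i$, and one of them, $j$, has $\sigma_j\le\Lambda/(16Lw)$. By (4),

$$x_{s-Kw}-x_s\ge x_j-x_i\ge\Lambda/(16Lw)\ge\tau/w.\qquad■$$

**Anchors.** A *class* is a triple $(\tau,w,w')$, and there are $O(L^3)$ classes. Within a class, "steep" means $(\tau,w)$-steep in the first block and $(\tau,w')$-steep in the second. Start with $s'_0=\infty$ and define anchors $(s_j,s'_j)$ as follows, stopping when a required position does not exist:

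1. $u_j$ is the largest steep position of the second block below $s'_{j-1}$.
2. $s_j$ is the least steep position with $M(s_j,u_j)\ge2\tau$.
3. $s'_j$ is the least steep position with $M(s_j,s'_j)\ge\tau$.

We have $s'_j\le u_j<s'_{j-1}$. For $j\ge2$ we also have $M(s_{j-1},u_j)<\tau$, so $s_j>s_{j-1}$.

**Claim 4.6** *A point $(k,k')$ coordinatewise dominates at most $M(k,k')/\tau$ anchors. Every pair $(s,s')$ of steep positions with $M(s,s')\ge2\tau$ dominates an anchor.*

**Proof** The dominated anchors have consecutive indices. The first, with index $i$, gives $M(s_i,k')\ge\tau$. For each later one, $u_j\le k'$, and supermodularity gives

$$M(s_j,k')-M(s_{j-1},k')\ge M(s_j,u_j)-M(s_{j-1},u_j)\ge\tau.$$

Summing proves the first assertion.

For the second, as long as $s'_{j-1}>s'$ we have $u_j\ge s'$, so $s_j$ exists and is at most $s$. The $s'_j$ decrease strictly, so eventually $s'_j\le s'$. ■

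**Bundles.** Give anchor $j$ a bundle $\beta_j$ with widths $w,w'$, coefficient $\tau/(ww')$ and sides

$$I_j=[s_j,\ s_{j+K+1}),\qquad J_j=[s'_j,\ s'_{j-K-1}).$$

If the anchor naming a right endpoint does not exist, that interval runs to the end of its block. Each position lies in at most $K+1$ bundles of a class. Let $G_{ab}$ be the sum of the bundles of all classes. Their total size is $O(nL^4)$.

**Claim 4.7** *$G_{ab}(S)\le O(L^6)\,h(S)$.*

**Proof** We show that each class contributes $O(K^3)h(S)$. Its anchors are of three kinds.

*Dominated anchors.* Each bundle has value at most $\tau$. By Claim 4.6, the anchors dominated by $(k,k')$ contribute at most $M(k,k')$.

*Distant anchors.* Suppose $s_j>k+Kw$. Steepness gives

$$\beta_j(S)\le\sum_{i\in P,\ i\ge s_j}(x_{s_j-Kw}-x_{s_j}).$$

For fixed $i$, the intervals $[s_j-Kw,s_j]$ that occur lie in $[k+1,i]$ and cover each unit step at most $K$ times. These anchors therefore contribute at most

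$$K\sum_{i\in P,\ i>k}(x_{k+1}-x_i)\le KD.$$

Likewise, the anchors with $s'_j>k'+Kw'$ contribute at most $KD'$.

*Remaining anchors.* There are at most $2K$ of these, and each has $s_j\le k+Kw$ and $s'_j\le k'+Kw'$. Put $v=\min(|P\cap I_j|,w)$ and $v'=\min(|P'\cap J_j|,w')$. We may assume both are positive. We first show that, for every $u$,

$$M(s_j,u)\le\frac{(K+1)w}{v}\big(M(k,u)+D\big).\tag{5}$$

This is clear if $s_j\le k$. Otherwise $P$ contains $v$ positions at or beyond $s_j$, and so misses at least $v$ of the first $k$ positions. Exchanging them shows that

$$D\ge\sum_{i=k-v+1}^{k}(x_i-x_{s_j}).$$

For $k<l\le s_j$ and $k-v<i\le k$, (4) gives $\sigma_l\le\sigma_i+x_i-x_{s_j}$. Averaging over $i$ gives $\sigma_l\le(M(k,u)+D)/v$. Summing over at most $Kw$ values of $l$ proves (5).

Apply (5), its counterpart for the second block, and (3):

$$\tau\le M(s_j,s'_j)\le\frac{(K+1)^2ww'}{vv'}\,h(S).$$

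Hence $\beta_j(S)=\tau vv'/(ww')\le(K+1)^2h(S)$. By (3), the three kinds together contribute $O(K^3)h(S)$. ■

**Claim 4.8** *$\min(M(k,k'),\Delta)\le256L\,\big(G_{ab}(S)+h_a(S\cap A_a)+h_b(S\cap A_b)+\delta\big)$.*

**Proof** Let $\Lambda=M(k,k')$. If $k=0$, then $\Lambda\le h_b(S\cap A_b)$. If $k'=0$, then $\Lambda\le h_a(S\cap A_a)$. So assume $k,k'\ge1$ and $\Lambda\ge32L\delta$. Take

$$\tau=R(\Lambda/(32L))\ge\min(\Lambda,\Delta)/(64L).$$

Apply Claim 4.5 in each argument in turn. We obtain widths $w,w'$ and steep positions $s\le k-w+1$ and $s'\le k'-w'+1$ with $M(s,s')\ge\Lambda/4\ge2\tau$. By Claim 4.6, the class $(\tau,w,w')$ has an anchor with $s_j\le s$ and $s'_j\le s'$.

The set $P$ contains at least $w$ positions at or beyond $s_j$. Suppose $|P\cap I_j|<w/2$. Then $P$ contains more than $w/2$ positions at or beyond $s^*=s_{j+K+1}$, and misses more than $w/2$ positions of $[s_j,s_j+w)$. Since $s^*-Kw\ge s_j+w$ and $s^*$ is steep, each exchange between these two groups raises $x(P)$ by at least $\tau/w$. Thus $D\ge\tau/2$.

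In the same way, $|P'\cap J_j|<w'/2$ implies $D'\ge\tau/2$. If neither happens, then $\beta_j(S)\ge\tau/4$. In every case $G_{ab}(S)+D+D'\ge\tau/4$. Finally, $D\le h_a(S\cap A_a)$ and $D'\le h_b(S\cap A_b)$. ■

### 4.4 Assembling the Sketch

**Proof of Theorem 5** Take the union of the networks above. Its minimum cut function is $G=\sum_aG_a+\sum_{a\ne b}G_{ab}$. Claims 4.1, 4.3 and 4.7 give $G\le O(L^6)h$.

Claim 4.8 remains true with $h_a$ and $h_b$ truncated at $\Delta$, because its left side is at most $\Delta$. Together with Claims 4.1 and 4.3, it gives

$$\min(h,\Delta)\le O(L)(G+n\delta).$$

Divide all coefficients by the factor $O(L^6)$. The choice of $\delta$ then yields (1). Claim 4.2 supplies every value and comparison needed for the construction. ■

## 5. Algorithms for Flows in Bundle Networks

A *coupled network* is a directed network with capacities $u_e$ in which some arcs $e$ also have a parent arc $\pi(e)\ne e$ and a constraint

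$$f_e^2\le\alpha_e f_{\pi(e)}.$$

Its feasible source–sink flows form a convex set containing zero.

**Theorem 7** *Suppose a coupled network has at most $E$ arcs, each lying on a source–sink walk, and all $u_e,\alpha_e$ lie in $[E^{-O(1)},E^{O(1)}]$. A feasible flow with at least $1/150$ of the maximum value can be found deterministically in time $E^{1+o(1)}$.*

We first deduce Theorem 6 from this statement.

### 5.1 Replacing Bundles by Hubs

**Proof of Theorem 6** Replace each bundle by $2L+1$ *hubs*, one for each $\lambda=2^{-L},\dots,2^L$. A hub has two new nodes joined by a central arc of capacity $cww'$. Write $\varphi$ for the flow on this arc. Its other arcs are as follows:

- Each $i\in I$ has an arc into the hub, with $f_i\le cw'$ and $f_i^2\le2c\lambda\varphi$.
- Each $j\in J$ has an arc from the hub, with $f_j\le cw$ and $f_j^2\le2c\varphi/\lambda$.

*From hub flows to bundle flows.* Let $P=S\cap I$ and $P'=J\setminus S$. The net flow leaving $S$ through one hub is $f(P)+f(P')-\varphi$. This is at most each of $f(P)$, $f(P')$ and $\varphi$, hence at most each of $cw'|P|$, $cw|P'|$ and $cww'$.

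When $\varphi>0$, the inequality $(\varphi-f(P))(\varphi-f(P'))\ge0$ also bounds it by

$$f(P)f(P')/\varphi\le2c\,|P|\,|P'|.$$

The net flow is therefore at most $2\beta(S)$. Dividing any feasible coupled flow by $2(2L+1)$ gives a bundle flow.

*From bundle flows to hub flows.* We use two facts of Edmonds (1970). The vertices of a base polytope are the vectors of successive increments along orderings of the ground set. The base polytope of a sum of submodular functions is the sum of their base polytopes.

Fix an ordering of $I\cup J$. Its vertex of $\mathcal B(\beta)$ is the net outflow obtained by sending $c$ units from $i$ to $j$ whenever $i$ is among the first $w$ elements of $I$, $j$ is among the last $w'$ elements of $J$, and $i$ precedes $j$.

Split these pairs into $L$ groups according to the highest binary digit in which their positions differ. Each group is a union of node-disjoint complete bipartite pieces. Within one group, route a piece with $v$ senders and $v'$ receivers through the hub with $\lambda\le v'/v<2\lambda$. That hub has $\varphi\ge cvv'$, so

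$$f_i^2=(cv')^2\le2c\lambda\varphi,\qquad f_j^2=(cv)^2\le2c\varphi/\lambda.$$

The capacities also hold, since at most $w$ senders and $w'$ receivers are involved.

Averaging over the groups realizes $1/L$ times the vertex. By convexity, the hubs realize all of $\mathcal B(\beta)/L$. The vector $\mu(\mathbf 1_\top-\mathbf 1_\bot)$ lies in the base polytope of $\sum_\beta\beta$, so a bundle flow of value $\mu$ exists. The coupled network thus has a feasible flow of value $\mu/L$.

If $\mu=0$, return the zero flow. Otherwise delete the arcs that lie on no source–sink walk. A surviving arc keeps its parent, and a cycle through a surviving arc survives whole, so the maximum value is unchanged. Rescale all numbers by the largest coefficient and apply Theorem 7. ■

### 5.2 Potential Reduction for Coupled Networks

We use the fully dynamic minimum-ratio cycle data structure of Chen et al. (2024), together with its flow maintenance. Circulations below may have entries of either sign.

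**Theorem 8 (Chen et al., 2024)** *There are $\kappa=E^{-o(1)}$ and a deterministic data structure with the following behavior. It stores a graph with at most $E$ arcs, a flow $f$, gradients $g_e$ and positive lengths $\ell_e$, with $|g_e|,\ell_e,1/\ell_e\le E^{O(1)}$. It has parameters $q,\Gamma,\varepsilon\in[E^{-O(1)},1]$. Write $\|\xi\|=\sum_e\ell_e|\xi_e|$.*

- *An update changes the gradient and length of one arc and reports its flow.*
- *A step either certifies that no nonzero circulation satisfies $g\cdot\xi\le-q\|\xi\|$, or adds to $f$ a circulation with $g\cdot\xi=-\Gamma$ and $\|\xi\|\le\Gamma/(\kappa q)$. It then reports enough flow values to keep every $f_e$ within $\varepsilon/\ell_e$ of its last reported value.*

*Any adaptive sequence of $T$ operations takes time $(E+T+T\Gamma/(q\varepsilon))E^{o(1)}$.*

**Proof of Theorem 7** Let OPT be the maximum value.

*The potential.* Feasibility says that the ratios $f_e/u_e$ and $f_e^2/(\alpha_ef_{\pi(e)})$ are at most 1. These ratios are convex and homogeneous of degree one, hence subadditive.

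Sum one source–sink walk through each arc, which takes linear time using two search trees. Scale the result to a positive flow $f^0$ whose ratios are at most $1/64$ and whose entries and value $v_0$ are at least $E^{-O(1)}$. With $\eta=\min_ef^0_e/32$, add a third ratio $\eta/f_e$ for each arc.

Index all ratios $\rho_c$ by $c$, and let $W\le3E$ be their number. Write $e\in c$ if $\rho_c$ involves $f_e$. Put $p=\max(6,\lceil\log_2 6W\rceil)$ and

$$Z=\sum_c\rho_c^p,\qquad \Psi=Z-\sum_c\sum_{e\in c}\ln f_e,\qquad g=\nabla\Psi,\qquad \ell_e=\frac1{f_e}\sum_{c\ni e}(p\rho_c^p+1).$$

*A descent direction.* We prove the following statement.

> (∗) If a positive flow $f$ has value $v\in[v_0,\mathrm{OPT}/64]$ and $Z\ge6W$, then some nonzero circulation satisfies $g\cdot\xi\le-\|\xi\|/8$.

Let $f^*$ be $f^0$ plus $(v-v_0)/\mathrm{OPT}$ times an optimal flow. It has value $v$, and all its ratios are at most $1/32$. Set

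$$\xi=f^*-f,\qquad r_e=f^*_e/f_e,\qquad R_c=\sum_{e\in c}(r_e+1).$$

Let $Q_c$ be the derivative of $\ln\rho_c$ along $\xi$. Always $|Q_c|\le2R_c$. If $\rho_c(f)\ge1/2$, then $\rho_c(f^*)/\rho_c(f)\le1/16$, which gives the last column below.

| Ratio | $Q_c$ | Bound when $\rho_c(f)\ge 1/2$ |
|---|---|---|
| $f_e/u_e$ | $r_e-1$ | $r_e\le1/16$ |
| $\eta/f_e$ | $1-r_e$ | $r_e\ge16$ |
| $f_e^2/(\alpha_ef_{\pi(e)})$ | $2r_e-r_{\pi(e)}-1$ | $r_e\le\sqrt{r_{\pi(e)}}/4\le(1+r_{\pi(e)})/8$ |

In each row it follows that $Q_c\le-R_c/4$. If instead $\rho_c(f)<1/2$, then $p\rho_c^p\le1/8$. In both cases, the contribution of $c$ to $g\cdot\xi$ is at most

$$p\rho_c^pQ_c-R_c+4\le-\tfrac14(p\rho_c^p+1)R_c+4.$$

Let $\Lambda=\sum_c(p\rho_c^p+1)R_c$. Then $\Lambda\ge\|\xi\|$ and $\Lambda\ge pZ\ge36W$. Thus $g\cdot\xi\le-\Lambda/4+4W\le-\Lambda/8$, which proves (∗).

*The algorithm.* Start from $f^0$, which has $Z<6W$. A *phase* multiplies the flow by $1+1/p$ and then takes steps until no nonzero circulation satisfies $g\cdot\xi\le-\|\xi\|/8$.

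If the phase ends with $Z<6W$, every ratio is at most 2, so $f/2$ is feasible. We then begin another phase. Otherwise (∗) shows that the current value exceeds $\mathrm{OPT}/64$. In that case we return half of the flow held before the phase. Its value exceeds $\mathrm{OPT}/(128(1+1/p))>\mathrm{OPT}/150$.

The value grows geometrically from $v_0$, so there are $O(p\log E)$ phases.

*Implementing a phase.* Initialize Theorem 8 with $q=1/16$, $\varepsilon=c_0\kappa/p$ and $\Gamma=\kappa q\varepsilon$, for a small constant $c_0$. Every step then has norm at most $\varepsilon$.

The structure stores $\bar g=g(\bar f)$ and $\bar\ell=\ell(\bar f)$ for a reference vector $\bar f$, initially equal to $f$. Whenever a reported value differs from $\bar f_e$ by at least $\varepsilon\bar f_e$, we *refresh* $\bar f_e$ to that value and update all affected arcs.

Since $\bar\ell_e\ge1/\bar f_e$, we have $|f_e/\bar f_e-1|\le3\varepsilon$ at all times, including along a step. Both $g_e$ and $\ell_e$ are sums of monomials of total absolute degree $O(p)$, whose magnitudes sum to at most $2\ell_e$. Hence

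$$|g_e-\bar g_e|+|\ell_e-\bar\ell_e|\le O(p\varepsilon)\,\bar\ell_e.$$

For small $c_0$, each step therefore lowers $\Psi$ by at least $\Gamma-O(p\varepsilon^2)\ge\Gamma/2$. The same estimate shows that a certificate at threshold $1/16$ implies the stopping condition at threshold $1/8$.

*Counting steps.* By the definition of $Z$,

$$\eta Z^{-1/p}\le f_e\le u_eZ^{1/p}.$$

Consequently $|\Psi-Z|=O(E\log E+E\log(1+Z))$. A phase starts with $Z=O(E)$, and $\Psi$ only decreases. Thus $Z$ and $|\Psi|$ remain $O(E\log E)$. In particular, all stored quantities are polynomially bounded, as Theorem 8 requires. The number of steps is $O(E\log E/\Gamma)=E^{1+o(1)}$.

*Counting updates.* Let $\deg(e)$ be the number of ratios involving $e$. Refreshing $e$ changes $O(\deg(e))$ summands and causes $O(\deg(e))$ updates.

Between refreshes of $e$ we have $\bar\ell_e\ge\deg(e)/\bar f_e$. The movement that triggers a refresh has therefore contributed at least $\varepsilon\deg(e)$ to the sum of the step norms. Each step has norm at most $\varepsilon$, so the number of updates is at most a constant times the number of steps. By Theorem 8, the phase takes time $E^{1+o(1)}$. ■

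## 6. Multi-label Models and Dense Graphs

### 6.1 Multi-label Collective Models

Consider a model with $m$ labels, vertex costs, edge costs and symmetric clique costs. Let $N$ be the number of vertices plus the total size of the edges and cliques. Assume integer costs of magnitude at most $U$.

A *fusion move* lets each vertex $i$ choose between two given labels $y_i$ and $y'_i$. Expansion and swap moves are special cases.

**Corollary 9** *Fix $m$. If every edge and clique cost is submodular as a function of the binary choices of a fusion move, the optimal move for the whole model can be found in time $N^{1+o(1)}\log U$.*

**Proof** Partition each clique according to the pair $(y_i,y'_i)$. The resulting histogram is determined by the number of switches in each of these at most $m^2$ blocks. Apply Theorem 2. ■

For ordered labels we can also find a global optimum. Here submodularity refers to coordinatewise minimum and maximum.

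**Corollary 10** *Suppose the labels are ordered and the edge costs are submodular. Vertex costs are arbitrary. An optimal labeling can be found in time $(m^2N)^{1+o(1)}\log U$ in each of the following cases.*

1. *The number $m$ is arbitrary, and each clique has cost $\sum_{i\ne j}\rho_t(y_i,y_j)$ for a submodular integer matrix $\rho_t$ with entries of magnitude at most $U$.*
2. *There are three labels, and the clique costs are arbitrary symmetric submodular functions.*

**Proof** See Appendix A. ■

### 6.2 Dense Graphs

Gupta et al. (2010) suggest replacing cliques by other dense subgraphs. Theorem 2 applies whenever these have a short description by bicliques.

**Corollary 11** *Let a directed graph be given by triples $(A_t,B_t,c_t)$, each adding an integer capacity $c_t\in[0,U]$ to every arc from $A_t$ to $B_t$. A minimum source–sink cut can be found deterministically in time $N^{1+o(1)}\log U$, where $N=\sum_t(|A_t|+|B_t|)$.*

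**Proof** Each triple contributes the submodular two-block potential $c_tk_1(|B_t|-k_2)$. Fix the source and the sink by large vertex costs. ■

For example, range trees partition the edges of an intersection graph of $n$ axis-parallel boxes in fixed dimension into bicliques of total size $n\log^{O(1)}n$. A minimum edge cut between two given boxes therefore takes time $n^{1+o(1)}$, even when the graph has $\Theta(n^2)$ edges.

**Corollary 12** *Fix a dimension $D$. Given features $\phi_1,\dots,\phi_n\in\mathbb R^D$, consider the two-label energy*

$$\sum_i\theta_i(y_i)+\lambda\sum_{i<j}e^{-\|\phi_i-\phi_j\|^2}[y_i\ne y_j],$$

*where $|\theta_i|\le U$ and $0\le\lambda\le U$. Counting rounding as an arithmetic operation, a labeling within additive error $\epsilon\in(0,1)$ of the optimum can be found in time $n^{1+o(1)}\log^{O(1)}(U/\epsilon)$.*

**Proof** See Appendix A. ■

## 7. Related Work

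### 7.1 Symmetric and Cardinality Potentials

Gupta et al. (2010) solve a single two-label symmetric clique by sorting. They also give an $O(mn^2)$ algorithm for an expansion move on a single SUM clique. Neither algorithm needs submodularity. Our result needs it, and in return treats arbitrarily overlapping cliques together.

Submodular one-block potentials have exact graph representations with quadratically many arcs (Kohli et al., 2009; Stobbe and Krause, 2010). Veldt et al. (2021) give sparse $(1+\epsilon)$-approximate representations. Kolmogorov (2012) minimizes sums of cardinality-dependent terms by submodular flow, in time $\tilde O(N^2)$ for one block. In our proof, one block needs only ordinary networks. The obstruction of Theorem 3 begins with two.

### 7.2 Decomposable Submodular Minimization

The strategy of repeatedly approximating residual functions by cut functions is due to Axiotis et al. (2021). Their overhead is polynomial in the clique size. Their approximation comes from Devanur et al. (2013), and Claim 4.1 is the same lattice argument applied to blocks.

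The chain in Claim 4.3 follows Ishikawa (2003). Claim 4.2 uses the monotonicity argument of Topkis (1978) and the divide-and-conquer search of Aggarwal and Park (1988). The anchors resemble the staircases used in dominance range searching.

### 7.3 Flows and Implicit Graphs

Potential reduction by minimum-ratio cycles was introduced by Chen et al. (2022). We use the data structure of Chen et al. (2024) unchanged. Our additions are the hub description of a biclique and the analysis of constraints that couple different arcs.

Feder and Motwani (1995) introduced biclique compression as a way to speed up graph algorithms. Cabello et al. (2024) combine it with fast flows for geometric matching, where the biclique arcs have no individual capacity bounds. Corollary 11 allows such bounds.

For Gaussian CRFs, mean-field inference (Krähenbühl and Koltun, 2011) and linear programming methods (Ajanthan et al., 2017) have fast iterations. Corollary 12 bounds the total time to reach high accuracy in the attractive two-label case.

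## 8. Conclusions and Future Work

For submodular potentials with a fixed number of blocks, exact collective inference takes time almost linear in the total size of the cliques. This holds even though the potentials admit no good approximation by sparse graphs.

The result is asymptotic. The logarithmic factors and the overhead of Theorem 8 are large, and we make no claim about practical speed. Two questions remain. We do not know whether Corollary 10(2) extends to every fixed number of ordered labels. We also do not know whether Theorem 7 follows from polylogarithmically many ordinary minimum-cost flow computations.

## Appendix A. Proofs

**Proof of Claim 4.2** Call a sequence of nonempty boxes *monotone* if both its lower corners and its upper corners are nondecreasing. To minimize $H$ on every box in such a sequence, first find a minimizer $\mathbf z$ in the middle box.

If $\mathbf z'$ minimizes an earlier box, then $\mathbf z'\wedge\mathbf z$ lies in that box and $\mathbf z'\vee\mathbf z$ lies in the middle box. By submodularity, $\mathbf z'\wedge\mathbf z$ is also a minimizer of the earlier box. We may therefore restrict earlier boxes to points below $\mathbf z$, and likewise later boxes to points above $\mathbf z$. Both halves remain monotone, and we recurse on them.

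For a sequence of at most $n+1$ boxes there are $O(L)$ recursion levels. At each level, the side lengths of the boxes solved sum to at most the sum of the side lengths of the enclosing box.

A single box is minimized by applying this procedure to its slices along one coordinate. By induction on dimension, a box whose side lengths sum to $s$ takes time $O((s+1)L^{d-1})$. A monotone sequence thus takes time $O(nL^d)$. The slices $z_a=k$ give $r_a$.

For a threshold $\tau$, let $\nu(k)$ be the number of values $k'$ with $M_{ab}(k,k')<\tau$. Then $M_{ab}(k,k')\ge\tau$ exactly when $k'\ge\nu(k)$, and $\nu$ is nonincreasing. We determine the binary digits of all $\nu(k)$ together, starting with the highest.

Suppose we know $\bar\nu(k)$, the value of $\nu(k)$ rounded down to a multiple of $2^{i+1}$. The next digit is decided by evaluating $M_{ab}(k,\bar\nu(k)+2^i-1)$, and is zero if the second argument exceeds $n_b$. Since $\bar\nu$ is nonincreasing, these evaluations minimize $H$ over a monotone sequence of boxes. There are $O(L)$ digits and $O(L)$ thresholds. ■

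**Proof of Corollary 10** Encode a label $y_i\in\{0,\dots,m-1\}$ by the bits $[y_i\ge a]$. Enforce their order by large submodular edge penalties. Vertex costs are linear in these bits.

Summing mixed differences writes any submodular matrix as

$$\rho(y,y')=u(y)+v(y')+\sum_{a,b\ge1}\mu_{ab}[y\ge a][y'<b],\qquad\mu_{ab}\ge0.$$

This handles the edges. Summing over all ordered pairs of a clique gives vertex costs and $(m-1)^2$ bicliques. The pairs $i=j$ are vertex costs and can be subtracted. This proves case 1.

In case 2, a clique of size $n$ has cost $C(k,l)$, where $k$ and $l$ count the labels that are at least 1 and at least 2. This function is defined only for $l\le k$, so we extend it to the square.

Write $\partial_1,\partial_2$ for forward differences. They are the costs of raising one vertex from 0 to 1 and from 1 to 2. Both are nonincreasing wherever they are defined. Indeed, coordinatewise ordered counts for the other $n-1$ vertices can be realized by coordinatewise ordered labelings, to which submodularity applies.

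Choose $u,v$ with $u(0)+v(0)=C(0,0)$ and

$$u(j+1)-u(j)=\partial_1C(j,j),\qquad v(j+1)-v(j)=\partial_2C(j+1,j).$$

Then $C(k,l)=u(k)+v(l)$ whenever $k\in\{l,l+1\}$. Define $\tilde C(k,l)=u(k)+v(l)$ for $k<l$, and $\tilde C=C$ elsewhere. We obtain

$$\partial_1\tilde C(k,l)=\partial_1C(k,\min(k,l)),\qquad\partial_2\tilde C(k,l)=\partial_2C(\max(k,l+1),l).$$

Both are nonincreasing. So $\tilde C$ is a submodular two-block potential with values $O(nU)$, and Theorem 2 applies. ■

**Proof of Corollary 12** Put $b=\lceil\log_2(nU/\epsilon)\rceil$. The pairwise energy is $\lambda$ times the sum of the kernel over $i\in S$ and $j\notin S$.

Group the features into unit grid cells. Discard pairs of cells farther apart than a sufficiently large multiple of $\sqrt b$. Each cell remains in $O(b^{D/2})$ pairs.

For one ordered pair of cells, write $\phi_i=p+u$ and $\phi_j=q+v$, with $p,q\in\mathbb Z^D$ and $u,v\in[0,1)^D$. The kernel equals

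$$e^{-\|p-q+u\|^2}\cdot e^{2\langle p-q,v\rangle-\|v\|^2}\cdot\prod_{r=1}^De^{2u_rv_r}.$$

Truncate each series in the last product after $O(b)$ terms. This gives a sum of $O(b^D)$ products of a function of $i$ and a function of $j$. All factors are nonnegative and at most $2^{O(b)}$.

Compute the factors to $O(b)$ binary places and expand them in binary. Each product becomes a sum of $O(b^2)$ bicliques with nonnegative capacities. Round $\lambda$ and the vertex costs as well.

With sufficiently large constants, these changes alter the energy of every labeling by at most $\epsilon/2$. After scaling, we have an instance of Theorem 2 of size $nb^{O(D)}$ with $O(b)$-bit integer values. Its minimizer is within $\epsilon$ of the original optimum. ■
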